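# Reciprocal Attention Heads: Sharp Scaling Laws for In-Context Learning of Symmetric Linear Systems and Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer can learn in context to solve the symmetric positive definite (SPD) systems obtained by discretizing an elliptic PDE. With $d$ unknowns and $m$ examples, the known one-head construction has risk proportional to $d/m$. We determine how far this can be improved within one layer.

Consider standard Gaussian covariates and SPD tasks whose solutions have mean-square spectral tails at most $k^{-s}$. For any fixed number $H$ of heads with unrestricted weights, the optimal worst-case risk is of order
$$m^{-1}\min\{d^{1/S_{H-1}},\,m^{1/S_H}\},\qquad S_H=1+s+\dots+s^H .$$
The gain comes from heads that use the reciprocity of the Green's function, through two weight blocks that are usually set to zero. Without these blocks, up to $m^{1/(1+s)}$ heads give the same rate as one head when $d$ is large. With them, and for $s\ne1$, $(1+o(1))\log\log m/|\log s|$ heads are necessary and sufficient for the rate $m^{-\min(1,s)}$ uniformly in $d$. For $s<1$, no algorithm has a better rate on this class.

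The same exponents are sharp for spectral discretizations of elliptic PDEs in dimensions up to three, among layers that are consistent on every SPD task. Here the source is white noise and the diffusion coefficient is a nondegenerate random Lipschitz function. In one dimension, one, two and three heads give mean-square errors of order $m^{-3/4}$, $m^{-12/13}$ and $m^{-39/40}$.

## 1 Introduction

Transformers can predict the solution of a differential equation from a prompt of source–solution pairs, with no change to their weights [Yang et al., 2023]. Cole et al. [2024] gave an error analysis of this form of **in-context learning (ICL)** for linear elliptic PDEs. They discretize the PDE to an SPD system $A\mathbf x=\mathbf y$ in $\mathbb R^d$ and study one linear attention head. For white-noise sources, their basic construction estimates $G=A^{-1}$ by
$$\widehat C=\frac1m\sum_{i=1}^m\mathbf x_i\mathbf y_i^T .$$
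This estimator is unbiased for every task, so it is robust to task shifts. Its risk is $(d+1)\|G\|_F^2/m$, which diverges as the discretization is refined.

The factor $d$ has a simple origin. The variance of $\widehat C_{jk}$ is of order $\mathbb E x_j^2/m$, whatever the value of $k$. The first *row* of $G$ therefore costs $d/m$, while the first *column* costs only $1/m$. Because $G$ is symmetric, they contain the same numbers. An attention head can use this fact by taking the solutions as keys and the sources as values. We call it a **reciprocal head**. The parameterization of Cole et al. [2024] excludes such heads.

The goal of this paper is to find the best scaling law available to one layer once all weight blocks and several heads are allowed.

### 1.1 Main contributions

- For standard Gaussian covariates and SPD tasks with spectral tails $k^{-s}$, we find the optimal risk of an $H$-head layer for all $d,m,H$, up to a factor polynomial in $H$. The lower bound holds for arbitrary weights on a single task distribution; see Theorem 1.
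- For $s\neq1$, the number of heads needed for the best mesh-independent rate is asymptotic to $\log\log m/|\log s|$; see Corollary 1. The usual reduced parameterization needs at least polynomially many heads; see Theorem 2.
- For elliptic PDEs with white-noise sources in dimension at most three, we attain these exponents with layers that are consistent on every SPD task. If the diffusion coefficient is nondegenerate, no such layer does better; see Theorem 3.
- For trace-class sources with nonincreasing variances in the Laplace eigenbasis, we prove $H^1$ upper bounds. In one dimension, $O(\log\log d)$ heads give error $O(d^{-2}+1/m)$; see Theorem 4.

### 1.2 Related work

**ICL of linear systems and linear regression.** Cole et al. [2024], the revision by Cole et al. [2025], and the diversity theory of Cole et al. [2026] all use one head with two weight blocks. This reduction follows the theory of scalar regression [Zhang et al., 2024, Ahn et al., 2023]. Cole et al. [2025] report that the other blocks are nearly zero after training one head. That is compatible with Theorem 1, where they improve the exponent only when $H\ge2$. Wu et al. [2024] obtain power laws in $m$ for scalar regression, of the same form as our case $H=1$. Chen et al. [2024] separate one softmax head from several in multi-task regression, where the heads divide the tasks among themselves. We know of no earlier result giving the exponent of $m$ or $d$ as a function of the number of heads in this problem.

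**Operator learning.** Both ingredients of our upper bound have precedents outside ICL. Chen and Sanz-Alonso [2026] estimate a self-adjoint operator by copying entries from the low-variance side of the diagonal. Jin et al. [2023] learn an operator with a staircase of iterated-logarithmically many ridge estimators, and similar grids occur in batched bandits [Perchet et al., 2016]. Boullé et al. [2024] study the value of access to the adjoint. Our main contribution is the converse: no choice of attention weights improves on the exponent of a reflected staircase. Algorithms designed for elliptic Green's functions can converge much faster [Boullé et al., 2023], so our PDE lower bound concerns the architecture and is not information-theoretic.

## 2 Problem set-up

### 2.1 In-context operator learning of linear elliptic PDEs

On a bounded Lipschitz domain $\Omega\subset\mathbb R^{d_0}$, consider
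$$-\nabla\cdot(a\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

**Assumption 1.** *For a fixed $b\ge1$, the coefficient $a$ is Lipschitz, $b^{-1}\le a\le b$, $|\nabla a|\le b$, and $0\le V\le b$.*

Let $\phi_k$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$. By Weyl's law, their nondecreasing eigenvalues satisfy $\lambda_k\asymp k^{2/d_0}$. Galerkin's method in $\phi_1,\dots,\phi_d$ gives an SPD system $A\mathbf x=\mathbf y$ with $y_k=\langle f,\phi_k\rangle$. Prompts consist of solved instances of this system. A prediction $\widehat{\mathbf x}$ defines $\widehat u=\sum_k\widehat x_k\phi_k$.

### 2.2 ICL of linear systems

We identify a task with the SPD matrix $G=A^{-1}$. A prompt consists of pairs $(\mathbf y_i,\mathbf x_i=G\mathbf y_i)_{i\le m}$ and a query $\mathbf y$. The covariates are i.i.d. $N(0,\Sigma)$ and independent of the task. **Except in Subsection 3.4, we take $\Sigma=I$**, which corresponds to a white-noise source.

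For $s>0$, define
$$\mathcal G_s=\Big\{G\in\mathbb R^{d\times d}\text{ SPD}:\ \sum_{j\ge k}\|Ge_j\|^2\le k^{-s}\ \text{ for }1\le k\le d\Big\}. \tag{2}$$
The sum equals $\sum_{j\ge k}\mathbb E x_j^2$. Under Assumption 1 with $d_0\le3$, the Galerkin tasks lie in a fixed multiple of $\mathcal G_s$ with $s=4/d_0-1$ (Lemma 2). We write
$$S_h=1+s+\dots+s^h,\qquad S_{-1}=0 .$$

### 2.3 Multi-head linear transformer architecture

Let $Z$ have columns $\binom{\mathbf y_i}{\mathbf x_i}$ and $\binom{\mathbf y}{0}$, and let $M=\operatorname{diag}(I_m,0)$. A layer with $H$ heads is
$$Z\mapsto Z+\frac1m\sum_{h=1}^H\tilde P_hZMZ^T\tilde Q_hZ,\qquad 
\tilde P_h=\begin{bmatrix}*&*\\P_h'&P_h\end{bmatrix},\quad 
\tilde Q_h=\begin{bmatrix}Q_h&*\\Q_h'&*\end{bmatrix}.$$
The blocks are arbitrary $d\times d$ matrices, collected in a parameter $\theta$. The prediction is the lower half of the last column. With $Y_m=\frac1m\sum_i\mathbf y_i\mathbf y_i^T$, it equals $\Psi_G(Y_m)\mathbf y$, where
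$$\Psi_G(E)=\sum_{h=1}^H(P_h'+P_hG)\,E\,(Q_h+GQ_h'). \tag{3}$$

A head is **direct** if $P'_h=Q_h'=0$ and **reciprocal** if $P_h=Q_h=0$. These heads compute $P_h\widehat CQ_h\mathbf y$ and $P_h'\widehat C^TQ_h'\mathbf y$ respectively. A layer is **reduced** if all its heads are direct. The model of Cole et al. [2024] is the reduced layer with $H=1$.

### 2.4 Generalization of ICL

The risks on a task $G$ and on a task distribution $p$ are
$$\mathcal R_m(\theta;G)=\mathbb E\|\Psi_G(Y_m)\mathbf y-G\mathbf y\|^2,\qquad \mathcal R_m^p(\theta)=\mathbb E_{G\sim p}\mathcal R_m(\theta;G).$$

**Definition 1.** *A layer is **universal** if $\Psi_G(\Sigma)=G$ for every SPD matrix $G$. Equivalently, $\mathcal R_m(\theta;G)\to0$ as $m\to\infty$ for every SPD task.*

Universality expresses out-of-domain (OOD) generalization under arbitrary task shifts. It is the property that the centralizer condition of Cole et al. [2024, Theorem 4] guarantees for the infinite-context minimizers of their model.

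## 3 Theoretical results

### 3.1 Sharp bounds for in-domain generalization of learning linear systems

Our first result gives the optimal risk for each number of heads.

**Theorem 1.** *Let $s>0$, let $d,m,H\ge1$, and set $T=\min\{d^{1/S_{H-1}},m^{1/S_H}\}$.*

1. *There is an $H$-head layer, whose blocks are coordinate projections, with*
$$\sup_{G\in\mathcal G_s}\mathcal R_m(\theta;G)\le(2H+1)\frac Tm .$$
*There is also a universal one with risk at most $2Hd^{1/S_{H-1}}/m$ on $\mathcal G_s$.*

2. *There is a finitely supported distribution $p$ on $\mathcal G_s$, depending on $s,d,m,H$, such that every $H$-head layer satisfies*
$$\mathcal R_m^p(\theta)\ge \frac{c_s}{H^{10+2s}}\cdot\frac Tm ,$$
*where $c_s>0$ depends only on $s$.*

The construction alternates direct and reciprocal heads on rectangles of rapidly increasing size. The lower bound must handle much more general weights. A head in (3) can be direct and reciprocal at once, it can be quadratic in $G$, and different heads can cancel each other's noise. We show that a layer with smaller risk would have to treat $H+1$ frequency scales independently. This produces a nonsingular $(H+1)\times(H+1)$ matrix that factors through $\mathbb R^H$, which is impossible.

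The explicit dependence on $H$ allows the number of heads to grow with $m$. Define the mesh-independent risk
$$\mathcal R^*(m,H)=\sup_d\ \inf_\theta\ \sup_{G\in\mathcal G_s}\mathcal R_m(\theta;G).$$
For fixed $H$, Theorem 1 gives $\mathcal R^*(m,H)\asymp m^{-1+1/S_H}$.

**Corollary 1.** *Let $s\ne1$, and let $C$ be a constant that is sufficiently large in terms of $s$. As $m\to\infty$, the least $H$ with $\mathcal R^*(m,H)\le Cm^{-\min(1,s)}$ is*
$$(1+o(1))\frac{\log\log m}{|\log s|}.$$
*For $s=1$, the least $H$ with $\mathcal R^*(m,H)\le(\log m)^2/m$ is of order $\log m/\log\log m$.*

The limiting rate $m^{-\min(1,s)}$ cannot be improved.

**Proposition 1.** *Every layer, with any number of heads, has worst-case risk at least $1/(32m)$ on $\mathcal G_s$. If $d\ge4m$, every measurable predictor has worst-case risk at least $c_sm^{-s}$ on $\mathcal G_s$.*

Thus, for $s<1$, one layer with $O(\log\log m)$ heads attains the mesh-independent minimax rate on $\mathcal G_s$ among all algorithms.

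Empirical risk minimization attains the upper bound of Theorem 1 with polynomially many pre-training tasks. We do not optimize the dependence on their number.

**Proposition 2.** *Let $p$ be any distribution on $\mathcal G_s$. Let $\widehat\theta$ minimize the empirical squared loss on $N$ independent length-$m$ prompts, over $H$-head layers whose blocks have operator norm at most $1$. Then, for an absolute constant $C$,*
$$\mathbb E\,\mathcal R_m^p(\widehat\theta)\le(2H+1)\frac Tm+\frac{CH^2d^5}{\sqrt N}.$$

### 3.2 A lower bound for the reduced parameterization

One might attribute the improvement to the additional heads alone. The next result shows that the blocks $P',Q'$ are needed.

**Theorem 2.** *If $d\ge8\max\{H,m^{1/(1+s)}\}$, there is a finitely supported distribution $p$ on $\mathcal G_s$ such that every reduced $H$-head layer satisfies*
$$\mathcal R_m^p(\theta)\ge c_s\min\{m^{-s/(1+s)},\,H^{-s}\}.$$

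For large $d$, one direct head and one reciprocal head therefore have a better exponent than $m^{1/(1+s)}$ direct heads. To reach the rate $m^{-\min(1,s)}$ uniformly in $d$, a reduced layer needs $H\gtrsim m^{\min(1,1/s)}$.

### 3.3 Sharp bounds for elliptic PDEs under OOD-generalization

The hard tasks in Theorems 1 and 2 need not come from differential operators. For universal layers, the lower bound holds on PDE tasks themselves.

Call a law of $(a,V)$ **nondegenerate** if $a$ and $V$ are independent and, for some $a_1<a_2$, both events $\{\sup a\le a_1\}$ and $\{\inf a\ge a_2\}$ have positive probability. For example, $a$ may be a constant drawn uniformly from $[1,2]$.

**Theorem 3.** *Let $d_0\le3$, let $s=4/d_0-1$, and let $f$ be white noise. Suppose the law of $(a,V)$ is nondegenerate and satisfies Assumption 1 almost surely. Then, for each fixed $H$ and all $d,m\ge1$,*
$$\inf_{\theta\ \mathrm{universal}}\mathbb E\|u-\widehat u\|_{L^2(\Omega)}^2\ \asymp\ d^{-s}+\frac{d^{1/S_{H-1}}}{m},$$
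*where the infimum is over $H$-head layers. The constants depend on $H,\Omega,b$ and the law of $(a,V)$. The infimum over $d$ is of order $m^{-1+1/S_H}$. The upper bound holds uniformly under Assumption 1, without nondegeneracy.*

### 3.4 $H^1$-error bounds for correlated sources

**Theorem 4.** *Let $d_0\ge1$ and $s=2/d_0$. Let $f\sim N(0,\Sigma_f)$ with $\Sigma_f\phi_k=\sigma_k\phi_k$, where the $\sigma_k$ are positive, nonincreasing and summable. For each $h\ge1$, there is a universal layer with $2h-1$ heads such that, for all $(a,V)$ satisfying Assumption 1,*
$$\mathbb E\|u-\widehat u\|_{H^1(\Omega)}^2\le C\operatorname{Tr}(\Sigma_f)\Big(d^{-s}+\frac{h\,d^{1/S_{h-1}}}{m}\Big),$$
*with $C=C(\Omega,b)$. If $d_0=1$, a universal layer with $O(\log\log d)$ heads has error at most $C\operatorname{Tr}(\Sigma_f)(d^{-2}+1/m)$.*

For comparison, Cole et al. [2024, Example 1] obtain $d^{-2}+d^2/m$ for one-dimensional finite elements, after the pre-training terms are dropped. Optimizing over $d$ gives $m^{-1/2}$. In the sine basis, Theorem 4 gives $m^{-6/7}$ with three heads and $m^{-1}$ with $O(\log\log m)$ heads. We do not claim that the finite-$h$ exponents in Theorem 4 are sharp.

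## 4 Numerical values of the exponents

The table lists the exponent $r$ in the optimal error $m^{-r}$ of Theorem 3. The first column is the best possible for a universal layer in the architecture of Cole et al. [2024].

| | $H=1$ | $H=2$ | $H=3$ | $H\to\infty$ |
|---|---|---|---|---|
| $d_0=1$ ($s=3$) | $3/4$ | $12/13$ | $39/40$ | $1$ |
| $d_0=2$ ($s=1$) | $1/2$ | $2/3$ | $3/4$ | $1$ |
| $d_0=3$ ($s=1/3$) | $1/4$ | $4/13$ | $13/40$ | $1/3$ |

At a fixed discretization in one dimension, the optimal statistical errors for one, two and three heads are of order $d/m$, $d^{1/4}/m$ and $d^{1/13}/m$.

## 5 Conclusion

The symmetry of elliptic tasks changes the scaling law of a linear attention layer, and for white-noise covariates we have determined the exponent for every number of heads. The improvement is compatible with OOD-generalization to all SPD tasks. Two questions remain open here: whether gradient-based pre-training finds universal layers with the optimal exponent, and what the sharp finite-$H$ exponents are for correlated sources and the $H^1$ norm.

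## A Notation and basic identities

Matrix norms without a subscript are Frobenius norms. We write $\Pi_J$ for a coordinate projection, $u\odot v=uv^T+vu^T$, and
$$\epsilon=\frac1{9(H+1)^2}.$$

For $\Sigma=I$, independence of the examples gives
$$\mathcal R_m(\theta;G)=\|\Psi_G(I)-G\|^2+\frac{\mathcal W(G)}m,\qquad \mathcal W(G):=\mathbb E\|\Psi_G(\mathbf y\mathbf y^T-I)\|^2 .$$
In any orthonormal basis $(f_j)$, the entries of $\mathbf y\mathbf y^T-I$ on and above the diagonal are uncorrelated. They have variance $2$ on the diagonal and $1$ above it. Hence
$$\mathcal W(G)=2\sum_j\|\Psi_G(f_jf_j^T)\|^2+\sum_{j<k}\|\Psi_G(f_j\odot f_k)\|^2. \tag{4}$$

For symmetric $E$, define the linear maps
$$L_1(E)=\sum_h(P_hEQ_h+P_h'EQ_h')-E,\qquad L_2(E)=\sum_hP_hEQ_h'.$$
Expanding (3) gives
$$\Psi_G(I)-G=\Psi_0(I)+L_1(G)+L_2(G^2). \tag{5}$$

For vectors $u,v$, define four numbers:
$$\alpha=\sum_h(u^TP_hu)(v^TQ_hv),\qquad \beta=\sum_h(u^TP'_hu)(v^TQ'_hv),$$
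$$\gamma=\sum_h(u^TP'_hu)(v^TQ_hv),\qquad \eta=\sum_h(u^TP_hu)(v^TQ'_hv).$$
A subscript $ij$ denotes evaluation at $(u_i,v_j)$. The subspace
$$\mathcal N(u)=\{v:\ u^TP_hv=u^TP_h'v=0\text{ for all }h\}$$
has codimension at most $2H$.

Suppose $u,v$ are orthonormal and $v\in\mathcal N(u)$. Then $u^TP_h(u\odot v)=(u^TP_hu)v^T$, and likewise for $P_h'$. Therefore
$$u^TL_1(u\odot v)v=\alpha+\beta-1,\qquad u^TL_2(u\odot v)v=\eta. \tag{6}$$
If in addition $X$ is symmetric, $Xu=gu$ and $Xv=g'v$, then
$$u^T\Psi_X(u\odot v)v=\gamma+g\alpha+g'\beta+gg'\eta. \tag{7}$$

## B Proofs for Subsection 3.1

### B.1 The upper bound

**Lemma 1.** *Let $0<\kappa_0\le\kappa_1\le\dots\le\kappa_H$ with $\kappa_0\le1$. There is an $H$-head layer, made of direct and reciprocal heads whose blocks are coordinate projections, such that on $\mathcal G_s$,*
$$\mathcal R_m(\theta;G)\le\frac2m\sum_{h=1}^H\kappa_h\kappa_{h-1}^{-s}+\kappa_H^{-s}\,\mathbf 1\{\kappa_H<d\}.$$
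*It is universal if $\kappa_H\ge d$.*

*Proof.* Let $J_{-1}=J_0=\emptyset$, and let $J_h=\{1\le j\le d:j\le\kappa_h\}$ for $h\ge1$. By (2),
$$\sum_{j\notin J_h}\mathbb E x_j^2\le\kappa_h^{-s}\qquad(0\le h\le H).$$

For odd $h$, let head $h$ be direct and return the entries of $\widehat C$ on $J_{h-1}^c\times(J_h\setminus J_{h-2})$. For even $h$, let it be reciprocal and return the entries of $\widehat C^T$ on $(J_h\setminus J_{h-2})\times J_{h-1}^c$. In each case the two nonzero blocks are the projections onto the row set and the column set.

By induction the rectangles are disjoint. The entries left uncovered after head $h$ form $J_{h-1}^c\times J_h^c$ for odd $h$, and $J_h^c\times J_{h-1}^c$ for even $h$.

Both $\widehat C_{jk}$ and $\widehat C_{kj}$ have mean $G_{jk}$. For centered jointly Gaussian variables,
$$\operatorname{Var}(x_jy_k)=\mathbb Ex_j^2\,\mathbb Ey_k^2+(\mathbb Ex_jy_k)^2\le2\,\mathbb Ex_j^2\,\mathbb Ey_k^2. \tag{8}$$
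The risk is the sum of the entrywise mean-square errors. Rectangle $h$ contributes at most
$$\frac2m|J_h|\sum_{j\notin J_{h-1}}\mathbb Ex_j^2\le\frac2m\kappa_h\kappa_{h-1}^{-s}.$$
By symmetry of $G$, the uncovered entries contribute at most $\sum_{j\notin J_H}\|Ge_j\|^2\le\kappa_H^{-s}$. There are none if $\kappa_H\ge d$. □

*Proof of Theorem 1, part 1.* Take $\kappa_h=t^{S_{h-1}}$ with $t\ge1$, so that $\kappa_h\kappa_{h-1}^{-s}=t$. The choice $t=d^{1/S_{H-1}}$ gives $\kappa_H=d$. The choice $t=m^{1/S_H}$ gives $\kappa_H^{-s}=t^{1-S_H}=t/m$. Lemma 1 now gives both claims. □

### B.2 The lower bound

*Proof of Theorem 1, part 2.* We use Lemmas 3 and 4 from Appendix F.

**Step 1 - reduction to semidefinite tasks.** Let $\mathcal X$ be the convex set of positive semidefinite matrices satisfying the inequalities in (2). It contains every positive semidefinite matrix that is supported on the first $K$ coordinates and has norm at most $K^{-s/2}$. In particular, it contains $\zeta I$ for $\zeta=d^{-(1+s)/2}$. Each $X\in\mathcal X$ therefore defines a task
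$$G_X=\tfrac12(X+\zeta I)\in\mathcal G_s .$$
We have
$$2\Psi_{G_X}(E)=\sum_h\big((2P_h'+\zeta P_h)+P_hX\big)\,E\,\big((Q_h+\tfrac\zeta2Q_h')+X\tfrac12Q_h'\big).$$
This has the form (3) in the variable $X$, for another $H$-head layer that we call the shifted layer.

For the rest of this proof, $\Psi,\mathcal W,L_1,L_2,\mathcal N$ and $\alpha,\beta,\gamma,\eta$ refer to the shifted layer. The original risk satisfies
$$4\mathcal R_m(\theta;G_X)=\ell(X):=\|B(X)\|^2+\frac{\mathcal W(X)}m,\qquad B(X):=\Psi_X(I)-X-\zeta I.$$

**Step 2 - a bound of order $1/m$.** Let $E=e_1e_1^T\in\mathcal X$. Since $E^2=E$,
$$F:=\Psi_E(I)-\Psi_0(I)=\Psi_E(E)-\Psi_0(E).$$
The first expression gives $F-E=B(E)-B(0)$. The second, together with (4), gives $\|F\|^2\le\mathcal W(E)+\mathcal W(0)$. Hence
$$1\le2\|F-E\|^2+2\|F\|^2\le4m\big(\ell(0)+\ell(E)\big).$$
On the uniform distribution over $\{G_0,G_E\}$, every layer therefore has risk at least $1/(32m)$.

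**Step 3 - a multiscale task distribution.** Fix integers $1\le K_0\le\dots\le K_L\le d/2$. Define
$$\mathcal U_i=\{e_1,e_3,\dots,e_{2K_i-1}\},\qquad \mathcal V_i=\{e_2,e_4,\dots,e_{2K_i}\},$$
$$\tau_i=(2K_i)^{-s/2},\qquad g_i=\tau_iK_i^{-1/2}.$$
We use the following $(L+2)^2$ families of matrices.

- The singleton $\{0\}$.
- For each $i$, the singletons $\{g_i\Pi_{\mathcal U_i}\}$ and $\{g_i\Pi_{\mathcal V_i}\}$.
- For each pair $(i,j)$, the family
$$X_{r,\pm}=\frac{\tau_-}4(u\pm v)(u\pm v)^T+\frac{r\tau_+}2zz^T,\qquad u\in\mathcal U_i,\ v\in\mathcal V_j,\ r\in\{0,1\}.$$
Here $\tau_+=\tau_{\min(i,j)}$ and $\tau_-=\tau_{\max(i,j)}$. The vector $z$ is $u$ if $i\le j$, and $v$ otherwise.

The singletons lie in $\mathcal X$ by the criterion in Step 1. Each summand of $X_{r,\pm}$ lies in $\frac12\mathcal X$, so $X_{r,\pm}\in\mathcal X$.

Let $p$ be the law of $G_X$ when a family is chosen uniformly and $X$ is uniform in that family. This law does not depend on $\theta$. If $\rho\ge4(L+2)^2\mathcal R^p_m(\theta)$, then the averages of $\ell$ over the families sum to at most $\rho$.

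Fix $(i,j)$. Write $E=u\odot v$, and let $\operatorname{avg}$ denote the average over $(u,v)\in\mathcal U_i\times\mathcal V_j$. Applying (4) to three of the singletons gives
$$\operatorname{avg}\Big(\|\Psi_0(E)\|^2+\|\Psi_{g_i\Pi_{\mathcal U_i}}(E)\|^2+\|\Psi_{g_j\Pi_{\mathcal V_j}}(E)\|^2\Big)\le\frac{m\rho}{K_iK_j}. \tag{9}$$

Next, set $t_r=(\tau_-+r\tau_+)/2$. A $2\times2$ computation gives
$$X_{r,+}-X_{r,-}=\tfrac{\tau_-}2E,\qquad X_{r,+}^2-X_{r,-}^2=\tfrac{\tau_-}2t_rE.$$
By (5), $B(X_{r,+})-B(X_{r,-})=\frac{\tau_-}2D_r$, where $D_r=L_1(E)+t_rL_2(E)$. Thus
$$\|D_0\|^2+\|D_1\|^2\le8\tau_-^{-2}\sum_{r,\pm}\ell(X_{r,\pm}).$$
Solving for $L_1(E)$ and $L_2(E)$ gives
$$\tau_+L_2(E)=2(D_1-D_0),\qquad L_1(E)=\Big(1+\frac{\tau_-}{\tau_+}\Big)D_0-\frac{\tau_-}{\tau_+}D_1 .$$
Since $\tau_-\le\tau_+$, the squared norms of these two matrices sum to at most $13(\|D_0\|^2+\|D_1\|^2)$. The average of $\sum_{r,\pm}\ell(X_{r,\pm})$ is at most $4\rho$. Therefore
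$$\operatorname{avg}\Big(\|L_1(E)\|^2+\tau_{\min(i,j)}^2\|L_2(E)\|^2\Big)\le416\,\rho\,(2K_L)^s. \tag{10}$$

**Step 4 - choice of scales.** Set $L=H$, $K_0=4H(H+1)$, $\Gamma=(4K_0)^s$ and $t=T/(4K_0)$. If $t<1$, then $T\le32H^2$ and Step 2 proves the theorem. Assume $t\ge1$, and let
$$K_i=\lceil K_0t^{S_{i-1}}\rceil .$$
Then $2K_H\le(4K_0t)^{S_{H-1}}\le d$, so Step 3 applies. Also $(2K_i)^s\le\Gamma t^{S_i-1}$ and $t^{S_H}\le m$, which give
$$(2K_i)^s\le\frac{\Gamma K_{i+1}}t\quad(i<H),\qquad(2K_H)^s\le\frac{\Gamma m}t. \tag{11}$$

Suppose, for a contradiction, that
$$4(H+2)^2\,\mathcal R_m^p(\theta)\le\rho:=\frac{\epsilon^2t}{1664(H+1)^2\,\Gamma m}. \tag{12}$$

**Step 5 - reduction to scalars.** Divide the expressions averaged in (9) and (10) by their respective right-hand sides, and let $\varphi_{ij}(u,v)$ be half their sum. This is a positive semidefinite quadratic form in $v$, with average at most $1$.

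Lemma 3 supplies $u_i\in\mathcal U_i$ and unit vectors $v_j\in\operatorname{span}\mathcal V_j$, with $v_j\in\mathcal N(u_i)$ for all $i,j$. At $(u_i,v_j)$, each of the two expressions is at most $4(H+1)^2$ times its right-hand side. The vectors $u_i$ and $v_j$ are orthogonal, because they are supported on odd and even coordinates respectively.

Using (6), (7), (11) and (12), we obtain
$$(\alpha_{ij}+\beta_{ij}-1)^2+\tau_{\min(i,j)}^2\eta_{ij}^2\le\epsilon^2,$$
$$\gamma_{ij}^2+(\gamma_{ij}+g_i\alpha_{ij})^2+(\gamma_{ij}+g_j\beta_{ij})^2\le\frac{\epsilon^2t}{2\Gamma K_iK_j}.$$

The first inequality gives $|\alpha_{ij}+\beta_{ij}-1|\le\epsilon$. Since $g_i^{-2}=K_i(2K_i)^s$, the second inequality and (11) give, for $i<j$,
$$\alpha_{ij}^2,\ \beta_{ji}^2\ \le\ \frac{\epsilon^2t(2K_i)^s}{\Gamma K_j}\ \le\ \epsilon^2\frac{K_{i+1}}{K_j}.$$
For $i\neq j$, we also have
$$\gamma_{ij}^2\le\frac{\epsilon^2t}{\Gamma K_iK_j},\qquad\eta_{ij}^2\le\frac{\epsilon^2\,\Gamma K_{\min(i,j)+1}}t .$$

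These inequalities imply all three conditions of Lemma 4, with $k_i=(K_i/K_0)^{1/2}$ and $\nu=(\Gamma K_0/t)^{1/2}$. That lemma says they cannot hold together. Hence (12) fails. Substituting the values of $\epsilon$, $t$ and $\Gamma$ gives $\mathcal R_m^p(\theta)\ge c_sH^{-10-2s}T/m$. □

### B.3 Consequences

*Proof of Corollary 1.* For $s>1$, apply Lemma 1 with
$$\kappa_0=1,\qquad \kappa_h=2^{s^h+h}\ \ (h\ge1),\qquad H=\lceil\log_s\log_2m\rceil .$$
Then $\kappa_H\ge m$, and $\kappa_h\kappa_{h-1}^{-s}=2^{s-(s-1)h}$ for $h\ge2$. These terms are summable, so the risk is $O(1/m)$.

For $s<1$, take
$$H=\lceil\log_{1/s}\log_2m\rceil,\qquad \kappa_{H-l}=m\,2^{-s^{-l}-l}\quad(0\le l\le H).$$
Then $\kappa_0\le1$, $\kappa_H=m/2$, and $\kappa_{H-l}\kappa_{H-l-1}^{-s}=m^{1-s}2^{s-(1-s)l}$. The risk is $O(m^{-s})$.

Conversely, let $H$ be the least sufficient number of heads, so that $H=O(\log\log m)$. Theorem 1 with $d=m$ gives
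$$m^{\,1/S_H-\max(1-s,0)}\lesssim H^{10+2s}.$$
The exponent on the left is at least $c_se^{-H|\log s|}$. Taking logarithms twice gives $H|\log s|\ge(1-o(1))\log\log m$.

For $s=1$, we have $S_H=H+1$. By Theorem 1, $H=\lceil\log m/\log\log m\rceil$ suffices for large $m$. The least sufficient $H$ satisfies $m^{1/(H+1)}\lesssim H^{12}(\log m)^2\lesssim(\log m)^{14}$, which gives the matching lower bound. □

*Proof of Proposition 1.* The first claim is Step 2 above.

For the second, let $\Pi$ be a uniformly random orthogonal projection of rank $2m$ on the first $4m$ coordinates. Use the task $G_X$ with $X=(4m)^{-(1+s)/2}\Pi$. The Bayes predictor is $\mathbb E[G_X\mid\text{examples}]\,\mathbf y$.

Let $\bar{\mathbf y}_i$ be the first $4m$ coordinates of $\mathbf y_i$. The conditional mean $\widehat\Pi$ of $\Pi$ depends only on the pairs $(\bar{\mathbf y}_i,\Pi\bar{\mathbf y}_i)$. Their joint law with $\Pi$ is $O(4m)$-invariant. By averaging over this group, we may take $\widehat\Pi$ to be equivariant.

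The space $W=\operatorname{span}\{\Pi\bar{\mathbf y}_i,(I-\Pi)\bar{\mathbf y}_i: i\le m\}$ is determined by the examples. Almost surely, its complement $W^\perp\subset\mathbb R^{4m}$ has dimension $2m$, and $\Pi$ restricts to a rank-$m$ projection on it. The group $O(W^\perp)$ fixes the examples, so the compression of $\widehat\Pi$ to $W^\perp$ is a multiple of the identity. Hence $\|\widehat\Pi-\Pi\|^2\ge m/2$. The Bayes risk is at least $\frac14(4m)^{-1-s}\cdot\frac m2$. □

*Proof of Proposition 2.* Let $\xi=\big(\tfrac1mZMZ^T\otimes\mathbf y,\ G\mathbf y\big)$, viewed as a vector. The prediction error is $\Theta\xi$ for a matrix $\Theta$ that depends only on $\theta$. It satisfies $\|\Theta\|^2\le(2Hd)^2+d$.

Since $\|G\|_{\rm op}\le1$, Gaussian moment bounds give $\mathbb E\|\xi\|^4\le Cd^6$. The empirical and population risks differ by at most
$$\|\Theta\|^2\,\Big\|\frac1N\sum_{l=1}^N\xi_l\xi_l^T-\mathbb E\,\xi\xi^T\Big\| .$$
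The last factor does not depend on $\theta$ and has expectation at most $Cd^3/\sqrt N$. The layer of Theorem 1 is feasible, and comparing $\widehat\theta$ with it proves the claim. □

## C Proofs for Subsection 3.2

*Proof of Theorem 2.* Let $K=\max\{4H,\lceil m^{1/(1+s)}\rceil\}$, so that $2K\le d$. Use Steps 1 and 3 of Appendix B.2 with $L=1$, $K_0=1$, $K_1=K$ and $\rho=36\,\mathcal R_m^p(\theta)$. The shift of a reduced layer still has $Q_h'=0$, so $\beta=0$.

Take $(i,j)=(0,1)$, so that $u=e_1$. After multiplication by $K$, inequalities (9) and (10) bound the traces of two positive semidefinite forms on $\operatorname{span}\mathcal V_1$. The same bounds hold for the sums of these forms over an orthonormal basis of $\mathcal N(e_1)\cap\operatorname{span}\mathcal V_1$. This basis has at least $K-2H\ge K/2$ elements. By (6) and (7),
$$\sum_v(\alpha(e_1,v)-1)^2\le416\rho K(2K)^s,\qquad\sum_v\alpha(e_1,v)^2\le2^{1+s}m\rho .$$
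Since $\alpha^2+(\alpha-1)^2\ge\frac12$ and $m\le K^{1+s}$, adding the two inequalities gives $\rho\ge c_sK^{-s}$. Finally, $K\le4\max\{H,m^{1/(1+s)}\}$. □

## D Proofs and additional results for Subsection 3.3

For universal layers, two tasks already force the lower bound.

**Proposition 3.** *Let $G_1,G_2$ be SPD. Suppose the eigenvalues of $D=G_1-G_2$ satisfy $c_1j^{-(1+s)/2}\le\delta_j\le c_2j^{-(1+s)/2}$, with $c_1>0$. Then every universal $H$-head layer satisfies*
$$\mathcal W(G_1)+\mathcal W(G_2)\ge c\,d^{1/S_{H-1}},\qquad c=c(s,H,c_1,c_2)>0 .$$

*Proof.* Constants may depend on $s,H,c_1,c_2$.

**Step 1 - consequences of universality.** The polynomial (5) vanishes on an open set of symmetric matrices, so each of its homogeneous parts vanishes identically. Squares span the symmetric matrices. Hence $L_1=L_2=0$ on symmetric matrices.

For symmetric $E$, the quadratic term $L_2(GEG)$ in $\Psi_G(E)$ is therefore zero. It follows that
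$$\Phi(E):=\Psi_{G_1}(E)-\Psi_{G_2}(E)=\sum_h(P_hDEQ_h+P_h'EDQ_h').$$
Let $(f_j)$ be an orthonormal eigenbasis of $D$, and set $\rho=2(\mathcal W(G_1)+\mathcal W(G_2))$. By (4),
$$2\sum_j\|\Phi(f_jf_j^T)\|^2+\sum_{j<k}\|\Phi(f_j\odot f_k)\|^2\le\rho. \tag{13}$$
Since $L_1=0$, we have $\Phi(f_1f_1^T)=\delta_1f_1f_1^T$, so $\rho\ge2c_1^2$. We may therefore assume that $d$ is large.

**Step 2 - scales and test vectors.** Set
$$K_0=4H(H+1),\qquad t=\frac{d^{1/S_{H-1}}}{6K_0},\qquad K_i=\lceil K_0t^{S_{i-1}}\rceil .$$
Then $3K_H\le d$, and for $i<H$ we have $K_i^s\le CK_{i+1}/t$ and $K_{i+1}/K_i\ge t^{s^i}/2$. Define level $i$ to consist of
$$\mathcal U_i=\{f_l:K_i<l\le2K_i\},\qquad\mathcal V_i=\{f_l:2K_i<l\le3K_i\}.$$
For large $d$, all these sets are disjoint. Moreover, every eigenvalue at level $i+1$ is at most $\epsilon/4$ times every eigenvalue at level $i$.

Let $i\ne j$, and let $u\in\mathcal U_i$ have eigenvalue $\delta$. On $\operatorname{span}\mathcal V_j$, define $R_u=(\delta I-D)^{-1}$. This operator is diagonal in the basis $\mathcal V_j$, with operator norm at most $CK_{\min(i,j)}^{(1+s)/2}$. By (13), the average of $\|\Phi(u\odot R_uv)\|^2$ over $\mathcal U_i\times\mathcal V_j$ is at most
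$$C\rho\,\frac{K_{\min(i,j)}^s}{K_{\max(i,j)}}\le\frac{C\rho}t .$$

Apply Lemma 3 to these forms after normalization, with $\varphi_{ii}=0$. We obtain $u_i\in\mathcal U_i$ and unit vectors $v_j\in\operatorname{span}\mathcal V_j$, with $v_j\in\mathcal N(u_i)$ for all $i,j$, such that
$$\|\Phi(u_i\odot R_{u_i}v_j)\|^2\le C\rho/t\qquad(i\ne j). \tag{14}$$

**Step 3 - the rank obstruction.** Fix $i\ne j$ and write $u=u_i$, $v=v_j$, $z=R_uv$. Since $Du=\delta u$ and $Dz=\delta z-v$,
$$D(u\odot z)=\delta\,u\odot z-vu^T,\qquad(u\odot z)D=\delta\,u\odot z-uv^T .$$
Using $L_1=0$, we find
$$\Phi(u\odot z)=\delta\,u\odot z-\sum_h\big(P_hvu^TQ_h+P_h'uv^TQ_h'\big).$$
Because $v\in\mathcal N(u)$, this gives
$$u^T\Phi(u\odot z)v=\delta\,v^TR_uv-\beta_{ij}.$$

The number $\delta v^TR_uv$ is a convex combination of the values $\delta/(\delta-\delta')$, where $\delta'$ is an eigenvalue at level $j$. It is within $\epsilon/2$ of $1$ if $i<j$, and within $\epsilon/2$ of $0$ if $i>j$. By (6), $\alpha_{ij}+\beta_{ij}=1$ and $\eta_{ij}=0$ for all $i,j$.

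Suppose the right-hand side of (14) is at most $\epsilon^2/4$. Then $|\alpha_{ij}|,|\beta_{ji}|\le\epsilon$ for $i<j$. This contradicts Lemma 4, applied with all $k_i=1$ and $\nu$ sufficiently small. Hence $\rho\ge ct$. □

We next record the standard Galerkin estimates. Let $\mathcal S$ be the solution operator of (1), and let $\mathcal S_d$ be its Galerkin approximation, that is, $G$ extended by zero. Write $u=\mathcal Sf$, $u_d=\mathcal S_df$ and $|w|_r^2=\sum_k\lambda_k^r\langle w,\phi_k\rangle^2$.

**Lemma 2.** *Under Assumption 1, with constants depending on $\Omega$ and $b$,*
$$|u|_2+|u_d|_2\le C\|f\|_{L^2},\qquad|u-u_d|_1\le C\lambda_{d+1}^{-1/2}\|f\|_{L^2}.$$
*If $d_0\le3$ and $s=4/d_0-1$, then $G\in C\mathcal G_s$ and $\|\mathcal S-\mathcal S_d\|_{\rm HS}^2\asymp d^{-s}$.*

*Proof.* The bilinear form $\mathfrak a$ of (1) satisfies $\mathfrak a(w,w)\asymp|w|_1^2$, so $|u|_1\le C\|f\|$. Testing (1) against $\phi_k/a$ gives
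$$\lambda_k\langle u,\phi_k\rangle=\big\langle(f-Vu+\nabla a\cdot\nabla u)/a,\ \phi_k\big\rangle .$$
Hence $|u|_2\le C\|f\|$.

Let $\Pi$ project onto the first $d$ modes. Galerkin optimality gives $|u-u_d|_1\le C|u-\Pi u|_1\le C\lambda_{d+1}^{-1/2}\|f\|$. It follows that
$$|u_d|_2\le|\Pi u|_2+\lambda_d^{1/2}|u_d-\Pi u|_1\le C\|f\|.$$

Both operators are self-adjoint, so these bounds imply $\|\mathcal S\phi_j\|,\|\mathcal S_d\phi_j\|\le C/\lambda_j$. Since $\sum_{j\ge k}\lambda_j^{-2}\asymp k^{-s}$, we get $G\in C\mathcal G_s$.

Galerkin orthogonality gives
$$\langle(\mathcal S-\mathcal S_d)f,g\rangle=\mathfrak a\big((\mathcal S-\mathcal S_d)f,(\mathcal S-\mathcal S_d)g\big),$$
so $\|\mathcal S-\mathcal S_d\|_{\rm op}\le C/\lambda_{d+1}$. Thus
$$\|\mathcal S-\mathcal S_d\|_{\rm HS}^2\le Cd\lambda_{d+1}^{-2}+C\sum_{j>d}\lambda_j^{-2}\le Cd^{-s}.$$
For $j>d$, we have $\mathcal S_d\phi_j=0$. By Cauchy–Schwarz,
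$$\|\mathcal S\phi_j\|\ge\langle\mathcal S\phi_j,\phi_j\rangle\ge\frac1{\mathfrak a(\phi_j,\phi_j)}\ge \frac c{\lambda_j}.$$
Summing the squares over $j>d$ gives the lower bound. □

*Proof of Theorem 3.* For a universal layer, $\mathbb E[\widehat u\mid a,V,f]=u_d$. Therefore
$$\mathbb E\|u-\widehat u\|_{L^2}^2=\mathbb E\|\mathcal S-\mathcal S_d\|_{\rm HS}^2+\frac{\mathbb E\,\mathcal W(G)}m .$$
The first term is of order $d^{-s}$ by Lemma 2. The universal layer of Theorem 1 is linear in $G$, so its bound extends to $C\mathcal G_s$ with a factor $C^2$. This proves the upper bound.

For the lower bound, take two tasks with the same $V$, whose diffusion coefficients are at most $a_1$ and at least $a_2$ respectively. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, their Galerkin matrices satisfy
$$c\Lambda\preceq A_1\preceq C\Lambda,\qquad A_2\succeq A_1+(a_2-a_1)\Lambda\succeq(1+c')A_1 .$$
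Hence $\frac{c'}{1+c'}G_1\preceq G_1-G_2\preceq G_1$. By the min–max principle, the $j$-th eigenvalue of $G_1-G_2$ is of order $\lambda_j^{-1}\asymp j^{-(1+s)/2}$. Proposition 3 thus applies, with constants uniform over all such pairs.

Integrate its conclusion over $V$ and over the two conditional laws of $a$. By nondegeneracy, $\mathbb E\,\mathcal W(G)\ge c\,d^{1/S_{H-1}}$.

Finally, the two terms in the theorem balance at $d\asymp m^{S_{H-1}/S_H}$, where each is of order $m^{-1+1/S_H}$. □

## E Proofs for Subsection 3.4

*Proof of Theorem 4.* Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. The matrices $\widetilde C=\widehat C\Sigma^{-1}$ and $\widetilde C^T$ both have mean $G$. After absorbing $\Sigma^{-1}$ into $Q$ or $P'$, one head returns any rectangle of either matrix. By (8), $\operatorname{Var}\widetilde C_{jk}\le2\,\mathbb Ex_j^2/(m\sigma_k)$.

Let $\mu_j=1+\lambda_j$ and $w_j=\mu_j\,\mathbb Ex_j^2$. By Lemma 2,
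$$\sum_{j\ge k}w_j\le C\lambda_k^{-1}\,\mathbb E|u_d|_2^2\le C\operatorname{Tr}(\Sigma_f)k^{-s}.$$

Take $1=\kappa_0\le\dots\le\kappa_h$ with $\kappa_h\ge d$, and define $J_l$ as in Lemma 1. Use $\widetilde C$ on $J_{l-1}^c\times(J_l\setminus J_{l-1})$ for $1\le l\le h$. Use $\widetilde C^T$ on $(J_l\setminus J_{l-1})\times J_l^c$ for $1\le l<h$. These $2h-1$ rectangles partition the matrix, so the resulting estimate $\widehat G$ defines a universal layer. Moreover,
$$\mathbb E\|u_d-\widehat u\|_{H^1}^2=\sum_{j,k}\mu_j\sigma_k\operatorname{Var}\widehat G_{jk}.$$

A direct entry contributes at most $2w_j/m$. A reciprocal entry has $j<k$, so it contributes at most
$$\frac{2\mu_j\sigma_k\,\mathbb Ex_k^2}{m\sigma_j}\le\frac{2w_k}m .$$
Summing over the rectangles and adding the discretization error from Lemma 2 gives
$$\mathbb E\|u-\widehat u\|_{H^1}^2\le C\operatorname{Tr}(\Sigma_f)\Big(d^{-s}+\frac1m\sum_{l=1}^h\kappa_l\kappa_{l-1}^{-s}\Big).$$

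The choice $\kappa_l=d^{S_{l-1}/S_{h-1}}$ proves the first claim. If $d_0=1$, then $s=2$, and we take $\kappa_l=2^{2^l+l}$ for $l\ge1$. The sum is then bounded, and $\kappa_h\ge d$ for some $h=O(\log\log d)$. □

## F Auxiliary lemmas

The first lemma turns bounds on averages into bounds at vectors for which (6) and (7) hold.

**Lemma 3.** *Let $\mathcal U_0,\dots,\mathcal U_H$ and $\mathcal V_0,\dots,\mathcal V_H$ be nonempty orthonormal sets, with $|\mathcal V_j|\ge4H(H+1)$. For $u\in\mathcal U_i$, let $\varphi_{ij}(u,\cdot)$ be a positive semidefinite quadratic form on $\operatorname{span}\mathcal V_j$. Suppose each $\varphi_{ij}$ has average at most $1$ over $\mathcal U_i\times\mathcal V_j$. Then there are $u_i\in\mathcal U_i$ and unit vectors $v_j\in\operatorname{span}\mathcal V_j$ such that, for all $i,j$,*
$$v_j\in\mathcal N(u_i),\qquad\varphi_{ij}(u_i,v_j)\le2(H+1)^2 .$$

*Proof.* By averaging, choose $u_i$ such that
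$$\sum_j\frac{\operatorname{Tr}\varphi_{ij}(u_i,\cdot)}{|\mathcal V_j|}\le H+1 .$$
For each $j$, the form $\sum_i\varphi_{ij}(u_i,\cdot)$ then has trace at most $(H+1)^2|\mathcal V_j|$. The space $\operatorname{span}\mathcal V_j\cap\bigcap_i\mathcal N(u_i)$ has dimension at least $|\mathcal V_j|-2H(H+1)\ge|\mathcal V_j|/2$. The restriction of the form to this space therefore has an eigenvalue at most $2(H+1)^2$. Let $v_j$ be a corresponding unit eigenvector. □

The second lemma is a stable version of the elementary fact that a triangular matrix with nonzero diagonal has full rank. The entries $\gamma_{ij}$ and $\eta_{ij}$ need not be small, and we control them by a diagonal similarity.

**Lemma 4.** *Fix an $H$-head layer, vectors $u_0,\dots,u_H,v_0,\dots,v_H$, numbers $1=k_0\le\dots\le k_H$, and $\nu>0$. The following conditions cannot all hold:*

1. *$|\alpha_{ij}+\beta_{ij}-1|\le\epsilon$ for all $i,j$;*
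2. *$|\alpha_{ij}|,|\beta_{ji}|\le\epsilon k_{i+1}/k_j$ for $i<j$;*
3. *$|\gamma_{ij}|\le\epsilon/(\nu k_ik_j)$ and $|\eta_{ij}|\le\epsilon\nu k_{\min(i,j)+1}$ for $i\ne j$.*

*Proof.* Suppose they hold. Let $\mathcal I=\{i:\alpha_{ii}\ge\beta_{ii}\}$, and let $\mathcal J$ be its complement in $\{0,\dots,H\}$. For $i\in\mathcal I$, set
$$\mathbf p_i=(u_i^TP_hu_i)_{h\le H},\qquad \mathbf q_i=(v_i^TQ_hv_i)_{h\le H}.$$
For $i\in\mathcal J$, use $P_h'$ and $Q_h'$ instead.

The $(H+1)\times(H+1)$ matrix $F_{ij}=\langle\mathbf p_i,\mathbf q_j\rangle$ has rank at most $H$. It equals $\alpha$ on $\mathcal I\times\mathcal I$, $\eta$ on $\mathcal I\times\mathcal J$, $\gamma$ on $\mathcal J\times\mathcal I$, and $\beta$ on $\mathcal J\times\mathcal J$. By condition 1, $F_{ii}\ge(1-\epsilon)/2$. We show that $F$ is invertible.

Define
$$\xi_l=\prod_{r<l,\ r\in\mathcal J}\frac{k_{r+1}}{k_r},\qquad\chi_l=\prod_{r<l,\ r\in\mathcal I}\frac{k_{r+1}}{k_r}.$$
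Both sequences are nondecreasing and at least $1$, and $\xi_l\chi_l=k_l$. For $l<H$, we have $\xi_{l+1}=\xi_l$ if $l\in\mathcal I$, and $\chi_{l+1}=\chi_l$ if $l\in\mathcal J$.

Put $w_l=\nu\xi_l$ for $l\in\mathcal I$ and $w_l=1/\chi_l$ for $l\in\mathcal J$. The matrix $\widetilde F_{ij}=F_{ij}w_j/w_i$ is similar to $F$. By conditions 2 and 3, $|\widetilde F_{ij}|\le\epsilon$ in each of the following cases.

- If $i<j$ are both in $\mathcal I$, then $w_j/w_i=\xi_j/\xi_{i+1}\le k_j/k_{i+1}$.
- If $i>j$ are both in $\mathcal J$, then $w_j/w_i=\chi_i/\chi_{j+1}\le k_i/k_{j+1}$.
- If $i\in\mathcal J$ and $j\in\mathcal I$, then $w_j/w_i=\nu\xi_j\chi_i\le\nu k_ik_j$.
- If $i\in\mathcal I$ and $j\in\mathcal J$, then $w_j/w_i=1/(\nu\xi_i\chi_j)$. With $l=\min(i,j)$, we have $\xi_i\chi_j\ge\xi_{l+1}\chi_{l+1}=k_{l+1}$.

The remaining off-diagonal cases are $i>j$ in $\mathcal I$ and $i<j$ in $\mathcal J$. There, conditions 1 and 2 give $|F_{ij}-1|\le2\epsilon$, and $w_j/w_i\le1$. Hence $|\widetilde F_{ij}-w_j/w_i|\le2\epsilon$.

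Now list $\mathcal I$ in increasing order and $\mathcal J$ in decreasing order. Entrywise, $\widetilde F$ is within $2\epsilon$ of a block-diagonal matrix $F^0$ whose blocks have the form $W^{-1}UW$. Here $W$ is diagonal with nondecreasing positive entries. The matrix $U$ is lower triangular, with ones below the diagonal and diagonal entries $\omega_i=\max\{F_{ii},\frac12\}$.

Indexing by position within a block, forward substitution gives
$$(U^{-1})_{ii}=\frac1{\omega_i},\qquad(U^{-1})_{ij}=-\frac1{\omega_i\omega_j}\prod_{j<l<i}\Big(1-\frac1{\omega_l}\Big)\quad(i>j).$$
Since $\omega_l\ge\frac12$, these entries have absolute value at most $4$. The same holds for $W^{-1}U^{-1}W$, because $U^{-1}$ is lower triangular and $W$ is nondecreasing. Consequently,
$$\|(F^0)^{-1}\|_{\rm op}\,\|\widetilde F-F^0\|_{\rm op}\le4(H+1)\cdot2\epsilon(H+1)=\frac89<1 .$$
Thus $\widetilde F$ is invertible, and so is $F$. This contradicts $\operatorname{rank}F\le H$. □
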